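# AN ELEMENTARY PROOF OF THE CONSISTENCY THEOREM FOR ADAPTIVE MIXTURES

Claude

*Autonomous unpublished manuscript*

**Abstract**—A short proof is given of the strong $L_1$ consistency of adaptive mixtures (Priebe and Marchette, *Pattern Recognition* **26**, 771–785 (1993)). As in the original theorem, terms are assumed to be created slowly and the estimate is assumed to stay near a good maximum of the likelihood. The proof uses an exchange of mixture terms and an integration by parts, with no covering argument. With the bounds on means and variances used by Priebe and Marchette, it applies to every density, provided the lower bound on the $m$ mixing weights is $o(1/m)$. An example shows that this proviso cannot be removed, even for the original class of densities. For bounded continuous densities of finite variance, a second short argument allows the sieve constraints to be relaxed at any rate.

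Density estimation  Mixture model  Method of sieves  Maximum likelihood  Recursive estimation  Strong consistency

## 1. INTRODUCTION

Many pattern recognition tasks require a density to be estimated from a stream of observations, with no parametric model at hand and too little memory to keep the data. Adaptive mixtures [1–3] address this situation by updating a normal mixture recursively and occasionally giving it a new term. The main theoretical result for the method, Theorem 4 of Priebe and Marchette [2], asserts almost sure $L_1$ convergence under two conditions on the creation of terms. This paper gives a simpler proof.

The original argument uses the method of sieves [4]. It covers the sieve by small balls and draws on theorems of Geman and Hwang [5], Geman [6] and Wald [7]. Later work on mixture sieves obtains rates of convergence, by bracketing entropy when the true density is itself a normal mixture [8], or by greedy approximation under bounds on density ratios [9]. These approaches compare the estimate with a mixture close to the truth in Kullback–Leibler information. No such finite normal mixture exists when the variance is infinite [10], although the theorem of reference [2] is stated for a class containing such densities.

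For convex models there is an easier route, due to Pfanzagl [11] and developed by van de Geer [12] and Patilea [13]. One compares the estimate $f$ with an average $(f+g)/2$, and is led to a bounded function of $f/g$. As Chen [14] points out, this route is closed to finite mixtures because the average has too many terms. We make room for $g$ by discarding the least used terms of $f$. Such pruning is familiar in mixture fitting [15]; what we add is a bound on its cost in likelihood (Lemma 2). A classical integration by parts then takes the place of the covering.

Under the two conditions on the creation of terms, we obtain consistency in two cases. The first allows every density, under a growth condition on the sieve. That condition holds for the bounds on means and variances chosen in reference [2], provided the lower bound on the weights is $o(1/m)$. The second allows the constraints to be relaxed at any rate, and requires a bounded continuous density of finite variance. Reference [2] leaves the bound on the weights unspecified, and we show that its theorem fails if that bound is arbitrary and the variance may be infinite.

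Section 2 recalls the procedure. Section 3 contains the proofs. Section 4 gives two examples concerning the hypotheses.

## 2. ADAPTIVE MIXTURES

Let $x_1,x_2,\ldots$ be independent observations from a density $\alpha_0$ on the line, and let $\phi(x;\mu,\sigma^2)$ denote the normal density. After $n$ observations the estimate is

$$\alpha_n^*(x)=\sum_{i=1}^{m_n}\pi_i\,\phi(x;\mu_i,\sigma_i^2).$$

When the next observation arrives, a create rule $P(\cdot)$ selects one of two actions. Either the parameters are moved by a recursive EM step [16], or a term is added and $m_n$ increases by one.

The parameters are constrained. Call a term *admissible* at level $m$ if

$$|\mu|\le\tau_m,\qquad \delta_m\le\sigma^2\le\gamma_m .$$

The sieve $S_m^4$ consists of the mixtures of $m$ admissible terms with all weights at least $\varepsilon_m$, where $0<\varepsilon_m\le 1/m$. The procedure keeps $\alpha_n^*$ in $S_{m_n}^4$. Requiring a common variance gives the smaller sieve $S_m^2$, requiring equal weights gives $S_m^3$, and requiring both gives $S_m^1$.

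We assume throughout that the constraints are relaxed as $m$ grows, in the sense that $\delta_m\to0$, $\tau_m\to\infty$ and $\inf_m\gamma_m>0$. We put $\lambda_m=\tau_m/\delta_m$. The one explicit choice made in reference [2] is

$$\delta_m=1/m,\qquad \gamma_m=\tau_m=m. \tag{1}$$

That paper considers the class $A'$ of bounded continuous densities which vanish at infinity and have finite entropy, and the subclass $A''$ of those with compact support.

## 3. RESULTS

Write $E\psi=\int\psi\,\alpha_0$ and $E_n\psi=n^{-1}\sum_{i\le n}\psi(x_i)$, and let $\|\cdot\|$ be the $L_1$ norm. Let $F$ and $F_n$ be the true and empirical distribution functions, and let $D_n=\sup|F_n-F|$.

Put $\ell_n(f)=E_n\ln f$. For the sieve $S_m$ under consideration, the *deficit* of $f\in S_m$ is

$$\Delta_{n,m}(f)=\max_{h\in S_m}\ell_n(h)-\ell_n(f).$$

The maximum is attained because the parameters range over a compact set. For $0<q\le1$, the set $qM_m^n$ of mixtures whose likelihood is at least $q$ times the maximum is $\{f\in S_m:\Delta_{n,m}(f)\le n^{-1}\ln(1/q)\}$.

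The two lemmas and the first two theorems concern a fixed sequence of observations. Probability enters only afterwards.

**Lemma 1.** (i) If $\tau_m\ge1$ and $f$ is a mixture of admissible terms, then $|(\ln f)'(x)|\le\lambda_m(1+|x|)$.

(ii) If $\psi$ is continuously differentiable and $R>0$, then

$$\big|(E_n-E)(\psi 1_{(-R,R]})\big|\le D_n\Big(|\psi(-R)|+|\psi(R)|+\int_{-R}^{R}|\psi'|\Big).$$

*Proof.* For (i), $f'(x)/f(x)$ is a weighted average of the numbers $(\mu_i-x)/\sigma_i^2$. For (ii), integrate $\int_{(-R,R]}\psi\,d(F_n-F)$ by parts. ∎

The next lemma shows that the sieve contains a mixture nearly as likely as $(f+g)/2$.

**Lemma 2.** Suppose $m\varepsilon_m<1$. Let $f\in S_m^4$, let $g$ be a mixture of $k\le m$ admissible terms, and suppose $f+g\le Kg$ for a constant $K$. Then some $h\in S_m^4$ satisfies

$$\ell_n(h)\ge\ell_n\Big(\frac{f+g}{2}\Big)-\frac{k}{m}\ln K+\ln(1-m\varepsilon_m).$$

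*Proof.* Write $f=f_1+\cdots+f_m$ as the sum of its weighted terms. The numbers $E_n(f_i/f)$ add to one. Let $I$ index the $k$ smallest of them, and put $r=\sum_{i\in I}f_i/f$. Then $0\le r\le1$ and $E_nr\le k/m$.

The function $u=\{(1-r)f+g\}/2$ is a combination of $m$ admissible terms, with total weight at most one. Multiply its weights by $1-m\varepsilon_m$, and share the missing mass, which is at least $m\varepsilon_m$, equally among the terms. This gives $h\in S_m^4$ with $h\ge(1-m\varepsilon_m)u$.

By the inequality of arithmetic and geometric means,

$$2u=(1-r)(f+g)+rg\ \ge\ (f+g)^{1-r}g^{r}\ \ge\ (f+g)K^{-r}.$$

Take logarithms and apply $E_n$. ∎

Let $k_m=1+\lceil\tau_m/\sqrt{\gamma_m}\,\rceil$. Our growth condition on the sieve is

$$m\varepsilon_m\to0,\qquad k_m\ln(k_m\gamma_m/\delta_m)=o(m). \tag{2}$$

For the constants (1), the second expression is $O(\sqrt m\ln m)$, so that (2) reduces to $m\varepsilon_m\to0$.

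**Theorem 1.** Let $\alpha_0$ be any density, and assume (2). Consider a sequence of triples $(n,m,f)$, with $f\in S_m^4$, along which $m\to\infty$, $\lambda_mD_n\to0$ and $\Delta_{n,m}(f)\to0$. Then $\|f-\alpha_0\|\to0$.

*Proof.* Fix $0<\eta<1$. We first construct a mixture $g$ which is close to $\alpha_0$ and dominates the sieve.

Choose a finite normal mixture $g_0$, with $k_0$ terms and variances at most $\inf\gamma_m$, such that $\|g_0-\alpha_0\|\le\eta$. (Convolve $\alpha_0$ with a narrow normal density and discretize the mixing distribution.) Its terms are admissible for all large $m$.

Let $w$ be the equally weighted mixture of $k_m$ terms with variance $\gamma_m$ and means evenly spaced from $-\tau_m$ to $\tau_m$. The spacing is at most $2\sqrt{\gamma_m}$. Hence, for any $x$, the mean $\nu$ nearest to $x$ satisfies $(x-\nu)^2\le(x-\mu)^2+\gamma_m$ whenever $|\mu|\le\tau_m$. Every admissible term therefore obeys

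$$\phi(x;\mu,\sigma^2)\le\sqrt{e\gamma_m/\delta_m}\;\phi(x;\nu,\gamma_m)\le2k_m\sqrt{\gamma_m/\delta_m}\;w(x).$$

Put $g=(1-\eta)g_0+\eta w$. Then $\|g-\alpha_0\|\le3\eta$, and $f+g\le Kg$ with $K=1+2k_m\sqrt{\gamma_m/\delta_m}/\eta$. By (2), $k_0+k_m=o(m)$ and $(k_0+k_m)\ln K=o(m)$.

Now consider the function

$$T=\frac{g-f}{g+f}=\tanh\Big(\frac12\ln\frac gf\Big).$$

Since $1-1/y\le\ln y$, we have $T\le\ln\{(f+g)/(2f)\}$. Lemma 2 then gives

$$E_nT\le\ell_n\Big(\frac{f+g}{2}\Big)-\ell_n(f)\le\Delta_{n,m}(f)+o(1)=o(1).$$

Choose $R$ so that $\alpha_0$ has mass at most $\eta$ outside $(-R,R]$. The empirical mass there is at most $\eta+2D_n$. We have $|T|\le1$, and $|T'|\le\lambda_m(1+|x|)$ by Lemma 1(i). Thus, by Lemma 1(ii),

$$ET\le E_nT+2\eta+D_n\{4+2R(1+R)\lambda_m\}\le2\eta+o(1).$$

Finally, $\int T(g+f)=0$. This and the Cauchy–Schwarz inequality give

$$\frac14\|g-f\|^2\le\frac12\int\frac{(g-f)^2}{g+f}=\int Tg\le ET+3\eta\le5\eta+o(1).$$

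Hence $\limsup\|f-\alpha_0\|\le3\eta+\sqrt{20\eta}$, and $\eta$ is arbitrary. ∎

Theorem 1 is all that is needed for sieves satisfying (2), on both $A'$ and $A''$. To treat other sieves we use the same integration by parts with the weighted distance

$$W_n=\int(1+|x|)\,|F_n(x)-F(x)|\,dx.$$

**Theorem 2.** Let $\alpha_0$ be bounded and continuous, with finite variance, and let $S_m$ be any of the four sieves. Consider a sequence of triples $(n,m,f)$, with $f\in S_m$, along which $m\to\infty$, $\lambda_mW_n\to0$ and $\Delta_{n,m}(f)\to0$. Then $\|f-\alpha_0\|\to0$.

*Proof.* Let $J(f)=E\ln(\alpha_0/f)$ be the Kullback–Leibler information. For $h\in S_m$, Lemma 1(i) and integration by parts over the line give $|\ell_n(h)-E\ln h|\le\lambda_mW_n$. The boundary terms vanish because $\ln h=O(x^2)$ and the variance is finite. By Pinsker's inequality,

$$\tfrac12\|f-\alpha_0\|^2\le J(f)\le\inf_{h\in S_m}J(h)+\Delta_{n,m}(f)+2\lambda_mW_n .$$

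Since $S_m^1\subset S_m$, it remains to show that $\inf_{h\in S_m^1}J(h)\to0$. We use the standard device of adding a small normal term (see, for example, reference [10]).

Fix $0<\eta<1$. Let $v=(1-\eta)\alpha_0+\eta\phi(\cdot\,;0,1)$ and $v_\sigma=v*\phi(\cdot\,;0,\sigma^2)$. As $\sigma\to0$ we have $v_\sigma\to v$ pointwise, and for $\sigma\le1$ we have $\frac\eta2\phi(\cdot\,;0,1)\le v_\sigma\le\sup v$. By dominated convergence, $J(v_\sigma)\to J(v)\le-\ln(1-\eta)$. Fix $\sigma^2\le\inf\gamma_m$ with $J(v_\sigma)\le\eta-\ln(1-\eta)$.

Let $h_m$ be the equally weighted mixture with variance $\sigma^2$ whose means are the $(j-\frac12)/m$ quantiles of $v$, for $1\le j\le m$, truncated to $[-\tau_m,\tau_m]$. Then $h_m\in S_m^1$ for large $m$. The distribution of the means converges weakly to that with density $v$, so $h_m\to v_\sigma$ pointwise. For large $m$ a fixed positive fraction of the means lies in $(-1,1)$, so $|\ln h_m|\le C(1+x^2)$ with $C$ independent of $m$. Dominated convergence gives $J(h_m)\to J(v_\sigma)$. Now let $\eta\to0$. ∎

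We refer to the two settings as follows.

- *Case I.* The density $\alpha_0$ is arbitrary, the sieve is $S_m^4$, and (2) holds.
- *Case II.* The density $\alpha_0$ is bounded and continuous with finite variance, and the sieve is any of the four. Condition (2) is not required.

**Corollary 1.** In either case there is a nonrandom sequence $b_n\to\infty$ for which the following holds almost surely. Along every sequence of triples $(n,m,f)$ with $f\in S_m$, $n\to\infty$, $m\to\infty$, $\lambda_m\le b_n$ and $\Delta_{n,m}(f)\to0$, we have $\|f-\alpha_0\|\to0$. In particular, if $m_n\to\infty$ and $\lambda_{m_n}\le b_n$ for large $n$, then

$$\sup\{\|f-\alpha_0\|:f\in qM_{m_n}^n\}\to0\qquad(0<q\le1).$$

In Case I, and in Case II with compact support, any $b_n\to\infty$ with $b_n=o(\sqrt{n/\ln n})$ may be used. Otherwise $b_n$ may depend on $\alpha_0$.

*Proof.* We need $b_nD_n\to0$ a.s. in Case I, and $b_nW_n\to0$ a.s. in Case II.

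The Dvoretzky–Kiefer–Wolfowitz inequality, in Massart's form [17], states that $\Pr(D_n>t)\le2e^{-2nt^2}$. By the Borel–Cantelli lemma, $D_n\le\sqrt{\ln n/n}$ for all large $n$, a.s. This settles Case I. It also settles the case of compact support, where $W_n=O(D_n)$ a.s.

In general, let $G_n=F_n$ for $x<0$ and $G_n=1-F_n$ for $x\ge0$, and define $G$ likewise from $F$. Almost surely $G_n\to G$ pointwise and

$$\int(1+|x|)G_n=E_n(|x|+x^2/2)\to E(|x|+x^2/2)=\int(1+|x|)G.$$

Scheffé's lemma gives $W_n\to0$ a.s. Choose $n_1<n_2<\cdots$ with $\Pr(\sup_{n\ge n_j}W_n>j^{-2})\le2^{-j}$, and put $b_n=j$ for $n_j\le n<n_{j+1}$. Then $b_nW_n\to0$ a.s. ∎

Corollary 1 gives the conclusions of Theorems 1 and 3 and Corollaries 1 and 2 of reference [2] in these two cases. For the constants (1), its explicit condition allows $m_n=O(n^{1/4-\epsilon})$. The rate quoted in reference [2], for $S_m^1$, is $O(n^{1/5-\epsilon})$.

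We return to the recursive procedure. Priebe and Marchette ask that the create rule wait long enough between creations, and that it bring the estimate close enough to a good enough maximum of the likelihood. We make these requirements precise as follows, each to hold almost surely.

**(P1)** $m_n\to\infty$, and $\lambda_{m_n}\le b_n$ for all large $n$, with $b_n$ as in Corollary 1.

**(P2)** There are times $t_n\to\infty$ and mixtures $\beta_n\in S^4_{m_{t_n}}$, both possibly random, such that

$$\Delta_{t_n,m_{t_n}}(\beta_n)\to0\qquad\text{and}\qquad\|\alpha_n^*-\beta_n\|\to0.$$

**Theorem 3.** In Case I or Case II, under (P1) and (P2), the adaptive mixture estimates satisfy $\alpha_n^*\to\alpha_0$ in $L_1$ a.s.

*Proof.* Apply Corollary 1 to the triples $(t_n,m_{t_n},\beta_n)$, and use the triangle inequality. ∎

Note 1: In reference [2], a neighborhood of a maximum counts as small enough when the recursion, once inside it, ends up in $qM_m^n$. References [16, 18] are cited there for the existence of such neighborhoods. The assumption is used only through the resulting property $\alpha_n^*\in qM^n_{m_n}$, which is (P2) with $t_n=n$ and $\beta_n=\alpha_n^*$. Condition (P2) asks for less. It suffices, for instance, that the estimate remain in shrinking neighborhoods of the maximum likelihood estimate at the most recent creation. If (P2) is known only along a subsequence, such as the ends of the waiting periods, the same proof gives convergence along that subsequence.

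Note 2: The bound in (P1) can always be met by postponing creations. Condition (P2) is a hypothesis on the create rule, as its counterpart is in reference [2]. Neither paper constructs a rule that satisfies it.

## 4. EXAMPLE ANALYSIS

Case II contains all of $A''$ and every member of $A'$ with finite variance. The following examples concern the rest of $A'$.

*Example 1. Cauchy density.* This density belongs to $A'$, but $E\ln f=-\infty$ for every finite normal mixture $f$. Every member of the sieve therefore maximizes $E\ln f$. Lemma 1 of reference [2], which asserts that these maximizers converge to $\alpha_0$, fails here. Case I of Theorem 3 nevertheless applies.

*Example 2. Weights bounded below by $c/m$.* Take the constants (1), and suppose that $m\varepsilon_m\ge c>0$ for infinitely many $m$. We construct $\alpha_0\in A'$ and levels $l_1<l_2<\cdots$ with the following property. For each large $j$, almost surely for all large $n$,

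$$f\in S^4_{l_j},\quad \Delta_{n,l_j}(f)\le1\quad\Longrightarrow\quad\|f-\alpha_0\|\ge c/40. \tag{3}$$

Set $l_0=20$. Choose the $l_j$ among the levels with $m\varepsilon_m\ge c$, so that $l_j\ge4l_{j-1}$ and

$$2^{-j}(0.35\ln l_j-7)\ge8+l_{j-1}^2. \tag{4}$$

Let $a_j$ be the density made of isosceles triangles of height one and equal area, centered at the integers in $(l_j/2,l_j]$. Put $\alpha_0=\sum_{j\ge1}2^{-j}a_j$. This density is bounded and continuous, and it vanishes at infinity. Its entropy is $\sum_j2^{-j}(j\ln2+\frac12)<\infty$, so $\alpha_0\in A'$.

Fix $j$, and write $m=l_j$ and $N=\lceil m/2\rceil$, the number of triangles in $a_j$. Let $h\in S_m^3\subset S_m^4$ have one term of variance $1/m$ at each of these $N$ peaks. Divide its other terms as evenly as possible between $\phi(x;0,1)$ and $\phi(x;m,m)$, so that each receives total weight at least $1/5$. We compare $h$ with any $f\in S_m^4$ having mass at most $c/40$ on $[m/2,\infty)$.

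*On the support of $a_j$.* A term of $f$ with mean at least $m/2$ puts mass at least $c/(2m)$ on $[m/2,\infty)$. There are therefore at most $m/20\le N/10$ such terms. Consequently, at least nine tenths of the cells $[z-\frac12,z+\frac12)$ around the peaks $z$ contain no mean of $f$.

On such a cell every term is monotone. If $p_z$ is the mass of $f$ in the cell, then $f\le4p_z$ on the triangle, and so $\ln f\le4Np_z-\ln N$ there. On the other triangles use $f\le\sqrt m$. Averaging, and using $\sum p_z\le1$, gives

$$\int a_j\ln f\le4-0.9\ln N+0.05\ln m\le5-0.85\ln m.$$

Since $\ln h\ge-\frac12\ln m-2$ on the triangles, $\int a_j\ln(f/h)\le7-0.35\ln m$.

*On the earlier blocks.* These lie in $[0,l_{j-1}+1]$, where $-\ln h\le3+l_{j-1}^2$ and $\alpha_0\ln f\le f$. They contribute at most $4+l_{j-1}^2$ to $E\ln(f/h)$. By (4), it follows that $\int_0^{2m}\alpha_0\ln(f/h)\le-4$.

*On the later blocks.* These lie in $(2m,\infty)$, where $f\le\phi(x;m,m)\le5h$. Hence $\ln(f/h)<2$ there.

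Apply Lemma 1 to $\ln(f/h)$ with $R=2m$. With $m$ fixed, the error tends to zero a.s. as $n\to\infty$, uniformly in $f$. Thus $\ell_n(f)-\ell_n(h)<-1$ for all such $f$ once $n$ is large. Any mixture with deficit at most one must then have mass greater than $c/40$ on $[m/2,\infty)$, where $\alpha_0$ has mass $2^{1-j}$. This proves (3).

Choose $n_j$ so that, with probability at least $1-2^{-j}$, (3) holds for every $n\ge n_j$. The procedure adds one term at a time, so it passes through every large level $l_j$. If it remains at that level beyond time $n_j$ and ends its wait in $qM^n_{l_j}$, then by the Borel–Cantelli lemma it is almost surely inconsistent. Waiting longer does not help. For the constants (1) and the sieve $S_m^4$, the condition $m\varepsilon_m\to0$ is therefore both necessary and sufficient for Corollary 1 to hold throughout $A'$.

## 5. DISCUSSION

The proof of Theorem 1 rests on two facts. Deleting the $k$ least used terms of a mixture costs at most $(k/m)\ln K$ in average log likelihood, which leaves room for Pfanzagl's comparison. The bounded function produced by that comparison has slope of order $\lambda_m$ on bounded intervals, so its sample mean is controlled by the single statistic $D_n$. No covering of the sieve, exponential bound on likelihood ratios, or Kullback–Leibler approximation is needed. If no explicit schedule is wanted, the Glivenko–Cantelli theorem is the only probabilistic ingredient in Case I. Because the argument treats one data sequence at a time, a data-driven number of terms requires no extra work.

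The argument is univariate and gives no rate of convergence for the estimate. For densities of infinite variance we make no consistency claim when (2) fails. Example 2 shows that some restriction is needed there, but we have not determined whether the second half of (2) can be weakened. The main practical question, left open here as in reference [2], is to verify (P2) for a create rule that is inexpensive to implement.
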